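# Universality of Sparsely Connected ReLU Convolution Nets via Exact Refinement of Trapezoids

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short proof of the coarse-to-fine universality theorem of Heinecke, Ho and Hwang, for their unchanged network. The original proof treats the trapezoids of the input layer as perturbed characteristic functions and bounds the growth of the perturbation from layer to layer. We observe that the layers refine the trapezoids exactly, so that no error needs to be propagated. The nodes are members of a partition of unity, and universality follows from uniform continuity. The argument also yields stronger norms, an optimal error constant, and hidden layers that can be fixed in advance at each depth.**

***Index Terms*—Convolutional networks, partition of unity, refinement, universal approximation.**

## I. Introduction

Neural networks with sufficiently many neurons approximate continuous and integrable functions on compact sets to any accuracy [1], [2]. For a deep network one would also like to know what each layer contributes. Heinecke, Ho and Hwang [3] gave a concrete answer for the rectifier $\rho(x)=\max\{0,x\}$. Each convolution layer of their network applies a filter with two non-zero taps, $1$ and $-1$, and doubles the resolution. The values of the target function appear only as output weights. Their main result [3, Corollary 5] states that these networks approximate, in $L_1(\mathbb R)$, every $f\in L_q(\mathbb R)$, $1\le q\le\infty$, supported in $[0,1)$.

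Their proof, the only one we know for this architecture, has three stages. It first analyzes an ideal network whose inputs are characteristic functions. It then replaces these by trapezoids, which rectifiers can realize, and shows by an error recursion that $J$ layers amplify the input error by at most $2^{2J}$. Finally, it makes the trapezoids steep enough to offset this factor, depending on the target and the tolerance. Is the comparison of two networks necessary? We show that the calculation of the first stage can be made directly on the trapezoids, after which the other two stages are not needed.

- One identity, (4) below, gives every node of the actual network in closed form (Theorem 2). Universality then takes one inequality and the density of continuous functions (Theorem 3 and Corollary 4). No result of [3] is used.
- The conclusion holds for every admissible steepness of the trapezoids. It holds in $L_q$ for all $q<\infty$, and uniformly for continuous targets.
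- The closed form also gives Theorems 2 and 4 of [3]. The factor $2^{2J}$ drops to the optimal $2^J-1$, and the edge count at resolution $2^j$ from $\mathcal O(2^{2j})$ to $\mathcal O(j2^j)$ (Corollary 5).

The network, its multivariate extension, and the case of (4) for characteristic functions are due to [3]. Our contribution is that the identity remains exact for trapezoids, and the proof that results. The estimate in Theorem 3 is the standard one for a partition of unity, familiar from splines [4] and from neural network operators built on differences of sigmoids [5], [6]. Trapezoids are common in ReLU constructions [7]–[9], and in [10] a rectifier isolates hat functions by removing a negative part. Other work concerns different architectures. For instance, [11] proves universality of convolutional networks with target-dependent filters, [12], [13] realize iterates of linear refinement operators at fixed width, and [14] obtains layer-wise approximation rates using both sine and ReLU activations.

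## II. ReLU Convolution Networks and Exact Refinement

We write $\chi_S$ for the characteristic function of a set $S$ and $\|\cdot\|_q$ for the $L_q$ norm. Let $I_{j,\ell}:=[\ell2^{-j},(\ell+1)2^{-j})$. For $f\in C(\mathbb R)$ supported in $[0,1)$, the step approximation at resolution $2^j$ is

$$f^j:=\sum_{\ell=0}^{2^j-1}f(\ell2^{-j})\,\chi_{I_{j,\ell}}.\tag{1}$$

### A. Functions of One Variable

Given a *margin* $\eta>0$, define the ramp

$$H(x):=\tfrac1\eta\left(\rho(x+\tfrac\eta2)-\rho(x-\tfrac\eta2)\right).$$

To include the ideal network, we also allow $\eta=0$, with $H:=\chi_{[0,\infty)}$. The *trapezoid* over $[s,t)$ is

$$\widetilde\chi_{[s,t)}(x):=H(x-s)-H(x-t).\tag{2}$$

The function $H$ is non-decreasing, equals $0$ for $x<-\eta/2$, and equals $1$ for $x\ge\eta/2$. Hence

$$\widetilde\chi_{[s,t)}\ge0,\qquad \widetilde\chi_{[s,t)}=0\ \text{ outside }[s-\tfrac\eta2,\,t+\tfrac\eta2).\tag{3}$$

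Now let $A,B,C$ be consecutive half-open intervals of the same length $a\ge\eta$. By (2), trapezoids add over adjacent intervals, so

$$\widetilde\chi_{A\cup B}-\widetilde\chi_{B\cup C}=\widetilde\chi_A-\widetilde\chi_C.$$

By (3), the two trapezoids on the right are non-negative and never non-zero at the same point, since $B$ separates $A$ from $C$ by at least $\eta$. The rectifier therefore keeps the first and deletes the second:

$$\rho\circ\left(\widetilde\chi_{A\cup B}-\widetilde\chi_{B\cup C}\right)=\widetilde\chi_A.\tag{4}$$

Every convolution node of the following network performs this operation.

*Definition 1 (the network of [3]):* Let $J\in\mathbb N$ and $0\le\eta\le2^{-J}$. For $j=0,\ldots,J$, layer $j$ consists of the functions $u_{j,k}$, $0\le k<2^J+2^{J-j}-1$, given by

$$u_{0,k}:=\widetilde\chi_{[k2^{-J},\,k2^{-J}+1)},\qquad u_{j,k}:=\rho\circ\left(u_{j-1,k}-u_{j-1,k+2^{J-j}}\right)\quad(j\ge1).\tag{5}$$

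The last layer is denoted by $\mathrm{CNN}_{J,\eta}:=[u_{J,0},\ldots,u_{J,2^J-1}]^\top$.

For $\eta>0$, each $u_{0,k}$ is a linear combination of four rectifiers. For $0<\eta<2^{-J-1}$, the range used in [3], Definition 1 is their $\mathrm{CNN}_{\rho,J,\chi}$ written in coordinates. (The offset $2^{J-j}$ is that of the filter matrices in [3, Definition 1]. It is printed as $1$ in [3, Lemma 3].)

*Theorem 2:* Every node of the network is a trapezoid:

$$u_{j,k}=\widetilde\chi_{[k2^{-J},\,k2^{-J}+2^{-j})}.$$

*Proof:* For $j=0$ this is the definition. Let $j\ge1$ and $A=[k2^{-J},k2^{-J}+2^{-j})$, and let $B,C$ be the next two intervals of length $2^{-j}\ge\eta$. By induction, the two inputs of $u_{j,k}$ in (5) are $\widetilde\chi_{A\cup B}$ and $\widetilde\chi_{B\cup C}$. Apply (4). ∎

Let $f\in C(\mathbb R)$ be supported in $[0,1)$. As in [3], we read out layer $j$ by placing the samples of $f$ as weights on every $2^{J-j}$-th node. By Theorem 2, the result is

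$$N_jf:=\sum_{\ell=0}^{2^j-1}f(\ell2^{-j})\,u_{j,\ell2^{J-j}}=\sum_{\ell\in\mathbb Z}f(\ell2^{-j})\,\widetilde\chi_{I_{j,\ell}}.\tag{6}$$

*Theorem 3:* If $f\in C(\mathbb R)$ is supported in $[0,1)$, then for $j=1,\ldots,J$,

$$\|f-N_jf\|_\infty\le\sup_{|x-y|\le2^{1-j}}|f(x)-f(y)|.$$

*Proof:* By (2), the sum $\sum_{\ell\in\mathbb Z}\widetilde\chi_{I_{j,\ell}}$ telescopes to $1$. Its terms are non-negative, so

$$|f(x)-N_jf(x)|\le\sum_{\ell\in\mathbb Z}|f(x)-f(\ell2^{-j})|\,\widetilde\chi_{I_{j,\ell}}(x).$$

By (3), only terms with $|x-\ell2^{-j}|\le2^{1-j}$ contribute to this average. ∎

*Corollary 4 (universality):* Let $1\le q<\infty$, let $f\in L_q(\mathbb R)$ be supported in $[0,1)$, and let $\epsilon>0$. For every sufficiently large $J$ there is $\boldsymbol\omega\in\mathbb R^{2^J}$ such that

$$\|f-\boldsymbol\omega^\top\mathrm{CNN}_{J,\eta}\|_q<\epsilon\qquad\text{for all }0\le\eta\le2^{-J}.$$

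With the error measured in $L_1$, the same holds for all $1\le q\le\infty$.

*Proof:* Choose a continuous $g$ supported in $(0,1)$ with $\|f-g\|_q<\epsilon/2$, and put $\omega_k=g(k2^{-J})$, so that $\boldsymbol\omega^\top\mathrm{CNN}_{J,\eta}=N_Jg$. Since $g-N_Jg$ vanishes outside $[-\frac12,\frac32]$, we have $\|g-N_Jg\|_q\le2\|g-N_Jg\|_\infty$. By Theorem 3 and uniform continuity, this is below $\epsilon/2$ for large $J$, independently of $\eta$. The last claim is the case $q=1$, because $L_q([0,1])\subset L_1([0,1])$. ∎

This completes the proof of [3, Corollary 5]. The margin may be fixed in advance, say as $\eta=2^{-J-2}$. The hidden layers then depend on $J$ alone, and by (6) a local change of a continuous target alters only the output weights sampled there.

The proof did not need the intermediate Theorems 2 and 4 of [3]. Both can be read off from (6), in sharper form.

*Corollary 5:* Let $f\in C(\mathbb R)$ be supported in $[0,1)$ and let $1\le j\le J$.

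(a) If $\eta=0$, then $N_jf=f^j$. For every margin, computing $N_jf$ uses at most $4j2^j$ edges of the convolution layers.

(b) The following bound holds, and its factor $2^j-1$ is optimal:

$$\|f^j-N_jf\|_1\le(2^j-1)\,\|f\|_\infty\,\|\widetilde\chi_{[0,1)}-\chi_{[0,1)}\|_1.$$

*Proof:* (a) For $\eta=0$, (6) is (1). As in the proof of [3, Theorem 2], we count the edges on which the readout depends. The offsets in layers $1,\ldots,j$ are multiples of $2^{J-j}$, so only nodes whose index is such a multiple are used. Each layer has at most $2^{j+1}$ of these nodes, each with two incoming edges.

(b) Let $\eta>0$. The function $E:=H-\chi_{[0,\infty)}$ vanishes outside $(-\frac\eta2,\frac\eta2)$ and has $\|E\|_1=\eta/4$. In particular, $\|\widetilde\chi_{[0,1)}-\chi_{[0,1)}\|_1=\eta/2$. With $c_\ell:=f(\ell2^{-j})$, equations (1), (2) and (6) give

$$N_jf-f^j=\sum_{\ell\in\mathbb Z}(c_\ell-c_{\ell-1})\,E(\cdot-\ell2^{-j}).$$

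These translates of $E$ do not overlap, so

$$\|N_jf-f^j\|_1=\frac\eta4\sum_\ell|c_\ell-c_{\ell-1}|\le\frac\eta2\sum_\ell|c_\ell|.$$

Continuity forces $f(0)=0$, so at most $2^j-1$ samples are non-zero, which proves the bound. Equality holds when $\|f\|_\infty=1$ and $c_\ell=(-1)^\ell$ for $0<\ell<2^j$. ∎

*Remarks:* (i) Theorems 2 and 3 and Corollary 4 use only the three properties of $H$ listed before (3). Any monotone transition of width at most $2^{-J}$ can replace the linear ramp.

(ii) The mechanism of (4) also proves the B-spline relation [3, Proposition 6], which is independent of universality. We include it for completeness. We have not seen the proof in the supplement to [3] and claim no novelty here. Let $Tg:=g(\cdot-1)$, let $m\ge2$, and put $\psi(x):=\rho(x)^{m-1}/(m-1)!$. The B-spline of order $m$ is $\phi:=(1-T)^m\psi$. It is non-negative and vanishes outside $(0,m)$ [4]. Its coarser shifts are $\phi_i(x):=\frac12\phi(\frac{x-i}2)$.

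*Proposition 6 ([3]):* There are real $w_0,\ldots,w_m$ with $\phi=\rho\circ\sum_{i=0}^mw_i\phi_i$.

*Proof:* Let $p(z):=2^{-m}(1+z)^m$. Homogeneity of $\psi$ gives $\phi_0=2^{-m}(1-T^2)^m\psi=p(T)\phi$. Let $v$ be the Taylor polynomial of $1/p$ at $0$ of degree $m-1$, so that $vp=1+z^mr$ with $\deg r<m$. Choose $c$ so large that $cp-r$ has non-negative coefficients, and let $w_i$ be the coefficients of $v-cz^m$. Since $\phi_i=T^i\phi_0$,

$$\sum_{i=0}^mw_i\phi_i=\phi-T^m(cp-r)(T)\phi.$$

The subtracted function is non-negative and vanishes on $(-\infty,m]$, so the rectifier deletes it and keeps $\phi$. ∎

### B. Functions of Several Variables

Following [3, Section II-B], run one copy of the network on each coordinate of $\mathbf x\in\mathbb R^d$ and append the nodes

$$U_{\mathbf k}(\mathbf x):=\rho\Big(\sum_{i=1}^du_{J,k_i}(x_i)-(d-1)\Big),\qquad\mathbf k\in\{0,\ldots,2^J-1\}^d.$$

Rectified sums of trapezoids are also used for localization in [9].

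*Corollary 7:* Let $1\le q<\infty$, let $f\in L_q(\mathbb R^d)$ be supported in $[0,1)^d$, and let $\epsilon>0$. There are a depth $J$ and real weights $\omega_{\mathbf k}$ such that $\|f-\sum_{\mathbf k}\omega_{\mathbf k}U_{\mathbf k}\|_q<\epsilon$ for all sufficiently small $\eta>0$. With the error measured in $L_1$, the same holds for all $1\le q\le\infty$.

*Proof:* Write $Q_{\mathbf k}:=I_{J,k_1}\times\cdots\times I_{J,k_d}$. By density of dyadic step functions, choose $J$ and $\omega_{\mathbf k}$ with $\|f-\sum_{\mathbf k}\omega_{\mathbf k}\chi_{Q_{\mathbf k}}\|_q<\epsilon$. By Theorem 2, $U_{\mathbf k}$ takes values in $[0,1]$, vanishes outside $[-\frac12,\frac32]^d$, and tends to $\chi_{Q_{\mathbf k}}$ almost everywhere as $\eta\to0$. Dominated convergence gives $U_{\mathbf k}\to\chi_{Q_{\mathbf k}}$ in $L_q$, which proves the first claim. The second is again the case $q=1$. ∎
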